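# The Price of Batching in Adaptive Screening of Affine Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Screened HardNet++ corrects a neural network's output by damped steps that omit inequalities far from their bounds, and it shares the retained constraints across a batch. The known depth-independent bound on how much this correction can enlarge the approximation error is the same for all batch sizes and grows with a condition number. We show that, for affine constraints, batches of size one and two behave differently. Our upper bounds assume either that the damping exceeds half the smoothness constant, or that the raw error is sufficiently small relative to the screening margin. Under either assumption, the error of a single sample grows by at most a constant factor, independent of the depth, the dimension, the number of constraints, and the condition number. In contrast, for every damping $\varepsilon$, Jacobian bound $G$, and positive margin, we construct a polyhedron with $O(\log K)$ rows and two raw outputs, arbitrarily close to one feasible point, for which $K$ batched steps multiply the error by $K^{\rho/2-o(1)}$, where
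$$\rho=\left(\frac{\sqrt{\varepsilon+G^2}-\sqrt\varepsilon}{\sqrt{\varepsilon+G^2}+\sqrt\varepsilon}\right)^2 .$$
A matching upper bound shows that this exponent is exact for every batch size of at least two. Masking the rows that a sample did not select restores the constant bound without enlarging any linear system.

## 1 Introduction

A hard-constrained neural network ends with a layer that moves its raw output toward a feasible set. Closed-form layers exist for some affine systems (Min and Azizan, 2024). More general layers, such as DC3 (Donti et al., 2021) and HardNet++ (Goertzen et al., 2026a), take $K$ correction steps. Such a layer is useful only if it does not carry an accurate prediction far from its target.

Goertzen et al. (2026b) reduce the cost of HardNet++ by *screening*. Each sample selects the inequalities that are violated or within a margin of their bounds, and all samples in the batch are corrected using the union of these selections. Building on Bae and Azizan (2026), they prove that for large damping the layer multiplies the raw error by $O(\sqrt{L/\mu})$. Here $L$ and $\mu$ are the smoothness and Polyak–Łojasiewicz (PL) constants of the violation energy. The bound depends on neither $K$ nor the batch size. However, $\mu$ can be arbitrarily small even for a polyhedron, and on a polyhedron the unscreened layer needs no such factor. The dependence on $\mu$ could therefore be a cost of screening, a cost of sharing the selection, or an artifact of the proof.

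We show that for affine constraints it is a cost of sharing. Our upper bounds cover the large damping assumed by Goertzen et al. (2026b). They also cover arbitrary damping when the raw error is small relative to the margin. In both regimes, a sample screened on its own has constant error amplification and violation energy $O(1/K)$ (Theorem 1). One companion in the batch can make the amplification polynomial in the depth and in the condition number, even if it is equally accurate and has the same constraints and target (Theorem 3). We determine the exponent exactly (Theorem 4). It is always below $1/2$ and tends to $1/2$ as the damping tends to zero. Outside the two regimes, even a single sample can have exponential error growth (Proposition 2).

Screening is a variable-metric gradient method. The standard theory of such methods requires the increases of the metric to be summable (Combettes and Vũ, 2013), and would lose a constant factor whenever a row enters the selection. We use instead that the metric of a single sample is the Hessian of a convex function. Gradient flow in a Hessian metric is a mirror flow (Nemirovski and Yudin, 1983; Alvarez et al., 2004). Its explicit discretization, however, is natural gradient descent rather than mirror descent (Gunasekar et al., 2021). The rates of Léger and Aubin-Frankowski (2023) for that method use convexity and smoothness conditions adapted to the potential. Our Hessian is discontinuous, and the main step is to show that repeated threshold crossings have a summable effect. For this we borrow the hole-filling iteration of Widman (1971). The resulting estimate is related in spirit to the fractional regularity of $|u|$ (Bourdaud and Meyer, 1991) and of evolution inequalities (Savaré, 1996).

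A screened step can also be viewed as a gradient step with relative error, a model in which Vasin and Gasnikov (2026) prove lower bounds using freely chosen affine perturbations. In our example the perturbation must be produced by the screening rule itself. We choose the constraints along the trajectory, as in the resisting oracles of Nemirovski and Yudin (1983), and let the second sample act as a clock. The matching upper bound uses a time-weighted potential of the kind studied by Taylor and Bach (2019).

**Notation and conventions.** We write $|\cdot|$ for the Euclidean norm, $\|A\|$ for the spectral norm, and $(\cdot)_+$ for the entrywise positive part. Vector inequalities are entrywise. The positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. Symbols introduced within a proof are local to it.

## 2 Screened HardNet++ Background

The constraints are $b^l\le Ay\le b^u$ with $y\in\mathbb R^n$, where $A$ has rows $a_j^\top$ and $\|A\|\le G$. Bounds may be infinite, and all data may depend on the network input. The residual and violation energy are
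$$r(y)=(Ay-b^u)_+-(b^l-Ay)_+,\qquad V(y)=\tfrac12|r(y)|^2 .$$
The function $V$ is convex and $L$-smooth for some $L\in(0,G^2]$. If it satisfies the PL inequality $|\nabla V|^2\ge2\mu V$ with $0<\mu\le G^2$, we call $\kappa=G^2/\mu$ the condition number. We put $\kappa=\infty$ when no PL constant is specified.

The slack of row $j$ at $y$ is $\min\{b_j^u-a_j^\top y,\ a_j^\top y-b_j^l\}$. Fix a margin $\delta\in[0,1]$, scales $s_j>0$, and a set $\mathcal S_{\rm always}$ of unscreened rows that includes all equalities. A sample at $y$ selects
$$\mathcal S(y)=\mathcal S_{\rm always}\cup\{j:\text{the slack of row } j \text{ at } y \text{ is at most }\delta s_j\}.$$
Given retained sets $\mathcal S_k\supseteq\mathcal S(y_k)$, the correction of Goertzen et al. (2026b) starts at the raw output $y_0$ and can be written as
$$y_{k+1}=y_k-M_k^{-1}\nabla V(y_k),\qquad M_k=\varepsilon I+\sum_{j\in\mathcal S_k}a_ja_j^\top,\qquad\varepsilon>0. \tag{1}$$
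Their algorithm uses *union screening*, in which $\mathcal S_k$ is the union of the selections of the $B$ samples $y_{1,k},\dots,y_{B,k}$. For $B=1$ this is *per-sample screening*, $\mathcal S_k=\mathcal S(y_k)$. We set
$$\chi=1+\frac{G^2}{\varepsilon},\qquad \rho=\left(\frac{\sqrt\chi-1}{\sqrt\chi+1}\right)^2,\qquad R=\frac{\delta\min_j s_j}{2G}.$$

### 2.1 Known error bounds

Let $f$ be a feasible target and let $t=|y_0-f|$ be the raw error. Goertzen et al. (2026b, Section 5.2) show that if $\varepsilon>L/2$, then
$$|y_K-f|\le\bigl(1+C\sqrt{L/\mu}\,\bigr)\,t \tag{2}$$
for all $K$ and $B$, where $C$ depends on $\chi$ and $L/\varepsilon$. For arbitrary damping, their bound is $(1+G/(2\sqrt\varepsilon))^K t$. Both results also cover nonlinear constraints.

Without screening, $M_k=\varepsilon I+A^\top A$ is constant, and $V$ is convex and $1$-smooth in the norm it defines. The step is therefore nonexpansive in that norm and fixes $f$. For every damping,
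$$|y_K-f|\le\sqrt\chi\;t\qquad\text{when all rows are retained.} \tag{3}$$

## 3 Error Transfer for a Single Sample

Per-sample screening preserves (3), apart from the value of the constant.

**Theorem 1 (Condition-free error transfer).** *Consider affine constraints with $\|A\|\le G$, a feasible point $f$, and a raw output with error $t=|y_0-f|$. Per-sample screening satisfies*
$$\sup_{k\ge0}|y_k-f|\le Ct,\qquad V(y_k)\le \frac{C^2\varepsilon t^2}{k}\quad(k\ge1)$$
*in each of the following cases.*

*(a) $\varepsilon>L/2$. Here $C$ depends only on $\chi$ and $L/\varepsilon$.*

*(b) $\varepsilon>0$ is arbitrary and $Ct\le R$. Here $C$ depends only on $\chi$.*

The proof is in Appendix B. To see the idea, take one-sided constraints $Ay\le b$, all subject to screening. Away from the thresholds, $M_k$ is the Hessian at $y_k$ of
$$\Psi(y)=\tfrac\varepsilon2|y|^2+\tfrac12|(Ay-b+\delta s)_+|^2 .$$
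A step that crosses no threshold is thus an exact mirror-descent step. A row may cross its threshold many times, but it has almost no net displacement between two crossings. Frequent crossings therefore require the velocity to oscillate, and convexity of $V$ limits this oscillation.

### 3.1 Masked implementation

Per-sample screening is compatible with a common matrix shape across the batch. Form the union as before. Then, in the reduced Jacobian of each sample, set to zero the rows that this sample did not select. Their residuals are already zero, so the result is exactly the per-sample update, and the linear systems have the same size as under union screening. Theorem 1 applies to this masked layer for every batch size.

### 3.2 Small damping with large raw error

Theorem 1 needs some restriction on the damping or the raw error.

**Proposition 2.** *Let $G^2\ge17\varepsilon$ and $\delta>0$, use unit scales, and put $\Lambda=(\chi-1)/(4\sqrt\chi)>1$. For every $K\ge1$ there are a system $Ay\le b$ with $\|A\|\le G$ and $\kappa\le4$, a feasible point $f$, and a raw output with error $0<t\le C(\chi)R$, such that per-sample screening gives $|y_K-f|\ge\frac12\Lambda^Kt$.*

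The proof is in Appendix B.3. As $\varepsilon/G^2\to0$, we have $\Lambda\sim G/(4\sqrt\varepsilon)$. The base of the exponential bound in Section 2.1 is therefore asymptotically optimal within a factor of two.

## 4 Error Amplification in a Batch

Under union screening, a sample's metric can change while the sample is far from every threshold. The potential $\Psi$ then no longer describes its motion.

### 4.1 An example with two samples

**Theorem 3 (Lower bound).** *Fix $\varepsilon,G>0$ and $0<\rho'<\rho$. For every sufficiently large $K$, every $\delta\in(0,1]$, and every $t>0$, there exist*

- *a system $Ay\le b$ with $O(\log K)$ variables and rows, $\|A\|\le G$, and $\kappa\le K$, for which $f=0$ is feasible,*
- *a choice of $\mathcal S_{\rm always}$ under which the screened rows are bounds on single coordinates, with unit scales, and*
- *two raw outputs with $|y_{1,0}|\le t$ and $|y_{2,0}|\le t$,*

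*such that union screening on this batch satisfies*
$$|y_{1,k}-f|\ge K^{\rho'/2}\,t\quad\text{for all }k\ge K,\qquad \max_{k\le K}\,kV(y_{1,k})\ge K^{\rho'}\varepsilon t^2 .$$

The proof is in Appendix C. The coordinates of the first sample form a peak that moves from one coordinate to the next. Coordinates ahead of the peak grow, and those behind it shrink. The second sample selects the bound on each coordinate just as the peak reaches it, which slows that coordinate by a factor close to $\chi$. Growth is therefore fast and decay is slow, so the peak gains height as it moves. Neither sample violates a screened row while this happens.

The example needs only an affine raw network on $[0,1]$ that interpolates the two raw outputs, with constant target $0$ and input-independent constraints. If $\varepsilon>G^2/2$, it satisfies all hypotheses of (2) with $L=G^2$. For any damping and sufficiently small $t$, Theorem 1 shows that each sample would stay within $Ct$ of the target if corrected alone.

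### 4.2 A matching upper bound

**Theorem 4 (Upper bound for all batches).** *Consider one sample under union screening, with any number of arbitrary companions. Suppose that its constraints are affine with $\|A\|\le G$, that $f$ is feasible for them, and that $t=|y_0-f|$. For $K\ge1$,*
$$|y_K-f|\le C\min\{K,\kappa\}^{\rho/2}\,t,\qquad V(y_K)\le C^2\varepsilon t^2K^{\rho-1}$$
*in each of the following cases.*

*(a) $\varepsilon>L/2$. Here $C$ depends only on $\chi$ and $L/\varepsilon$.*

*(b) $\varepsilon>0$ is arbitrary and $C\min\{K,\kappa\}^{\rho/2}t\le R$. Here $C$ depends only on $\chi$.*

The proof is in Appendix D.

To combine the theorems, fix $\varepsilon,G>0$, $\delta\in(0,1]$, and unit scales. Consider all affine systems with $\|A\|\le G$ and condition number at most $\kappa$, in any dimension, and all batches of size $B$ with raw errors at most $t$. Let $e_B(K,\kappa,t)$ be the supremum of a sample's error after $K$ steps, and define the amplification factor $\mathcal A_B(K,\kappa)=\limsup_{t\downarrow0}e_B(K,\kappa,t)/t$.

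**Corollary 5.** *As $\min\{K,\kappa\}\to\infty$,*
$$\mathcal A_1(K,\kappa)=O(1),\qquad \mathcal A_B(K,\kappa)=\min\{K,\kappa\}^{\rho/2+o(1)}\quad\text{for every }B\ge2 .$$
*If $\varepsilon>G^2/2$, the same holds with $\sup_{t>0}$ in place of $\limsup_{t\downarrow0}$.*

*Proof.* The upper bounds are Theorems 1 and 4. For the lower bound, apply Theorem 3 with $\lfloor\min\{K,\kappa\}\rfloor$ in place of $K$, and repeat the second sample $B-1$ times. ∎

For $\varepsilon>G^2/2$, the exponent $\rho/2$ is below $0.036$. In that range (2) can be improved considerably for affine constraints, although never to a constant. For $G^2=100\varepsilon$ and small raw errors, the exponent is about $1/3$.

## 5 Conclusion

For affine constraints, with large damping or small raw error, per-sample screening transfers approximation error with a constant factor. Sharing the selection with one other sample replaces this constant by a power law whose exponent we have determined, and masking removes the loss. These are worst-case results. We have not optimized the constants or measured the effect on trained networks, and we make no claim about nonlinear problems such as AC optimal power flow. For unrestricted raw error, the largest range of $G^2/\varepsilon$ in which a single sample has bounded amplification remains open. Our results place its endpoint between $2$ and $17$.

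## Appendix A. A Normal Form for the Upper Bounds

Each nonzero residual $r_j(y)$ has the sign of $a_j^\top(y-f)$ and is no larger in absolute value. Hence $\langle\nabla V(y),y-f\rangle\ge2V(y)$.

In case (a) of Theorems 1 and 4, put $H=\varepsilon I$.

In case (b), let $\mathcal S^0$ consist of $\mathcal S_{\rm always}$ and the rows whose slack at $f$ is at most $\delta s_j/2$. On the ball $|y-f|\le R$, the slack of row $j$ differs from its value at $f$ by at most $\delta s_j/2$. On this ball, therefore, the rows in $\mathcal S^0$ are selected and all other rows are satisfied. Modify the iteration by deleting the other rows from $V$ and by always retaining $\mathcal S^0$. For union screening, this means using the realized sets $\mathcal S_k\cup\mathcal S^0$. The modified iteration agrees with the original for as long as it stays in the ball. By induction on $k$ and the hypothesis on $t$, it suffices to prove the bounds, with $C\ge1$, for the modified iteration. Put $H=\varepsilon I+\sum_{j\in\mathcal S^0}a_ja_j^\top$.

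In both cases $\varepsilon I\preceq H\preceq M_k\preceq\chi\varepsilon I$. Replace $y$ by $H^{1/2}(y-f)$ and $M_k$ by $H^{-1/2}M_kH^{-1/2}$. Distances are multiplied by a factor between $\sqrt\varepsilon$ and $\sqrt{\chi\varepsilon}$, and the following properties hold.

- **(N1)** $V\ge0$ is convex and $L_0$-smooth with $L_0<2$. Also $V(0)=0$ and $\langle\nabla V(y),y\rangle\ge2V(y)$. Here $L_0=L/\varepsilon$ in case (a) and $L_0=1$ in case (b).
- **(N2)** $y_{k+1}=y_k-M_k^{-1}\nabla V(y_k)$, with $I\preceq M_k\preceq\chi I$.
- **(N3)** For per-sample screening, $M_k=M_*+W^\top P_kW$. Here $I\preceq M_*\preceq\chi I$, $\|W\|^2\le2\chi$, and $P_k$ is the diagonal matrix with entries $\mathbf 1\{(Wy_k)_j\ge\theta_j\}$, for a fixed vector $\theta$.

In (N3), a two-sided screened row contributes two opposite rows to $W$, whose tests are mutually exclusive. If its two tests overlap, the row is always retained and is included in $M_*$.

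Write $V_k=V(y_k)$, $g_k=\nabla V(y_k)$, $d_k=y_{k+1}-y_k$, and $\Delta_k=g_{k+1}-g_k$. In Appendices B.1, B.2, and D, constants depend only on $\chi$ and $L_0$. Since $g_k=-M_kd_k$, smoothness and convexity give
$$(1-\tfrac{L_0}2)|d_k|^2\le V_k-V_{k+1}\le\chi|d_k|^2,\qquad |g_k|\le\chi|d_k|,\qquad V_0\le|y_0|^2 . \tag{4}$$
We also use two standard inequalities for convex $L_0$-smooth functions (Nesterov, 2004, Theorem 2.1.5):
$$V_{k+1}-V_k\le\langle g_k,d_k\rangle+\langle\Delta_k,d_k\rangle-\frac{|\Delta_k|^2}{2L_0},\qquad |\Delta_k|^2\le L_0\langle\Delta_k,d_k\rangle . \tag{5}$$

## Appendix B. Proofs for a Single Sample

### B.1 Decay of threshold crossings

Assume (N1)–(N3). Put $w_k=Wy_k-\theta$ and $v_k=Wd_k$. Row $j$ *switches at $k$* if the $j$th diagonal entries of $P_k$ and $P_{k+1}$ differ. In that case
$$|w_{j,k}|\le|v_{j,k}|,\qquad |w_{j,k+1}|\le|v_{j,k}| . \tag{6}$$
Define $\sigma_k\ge0$ by letting $\sigma_k^2$ be the sum of $v_{j,k}^2$ over the rows that switch at $k$.

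**Lemma 6.** *For every integer $T\ge1$, $\ \sum_{k\ge T}\sigma_k^2\le Ce^{-c\sqrt{\log T}}\,V_0$.*

*Proof.* Let $E=\sum_{k\ge0}|d_k|^2$, so that $E\le CV_0$ by (4). We may assume $E>0$ and $T\ge4$. Choose $k_0\ge0$ minimizing $\sum_{i\ge k}|d_i|^2+kE/T$ over $k$. Comparison with $k=0$ gives $k_0\le T$. Discard the earlier steps and relabel $k_0$ as $0$, keeping the value of $E$. By minimality,
$$\sum_{k<u}|d_k|^2\le uE/T\qquad\text{for all }u\ge1. \tag{7}$$
It now suffices to bound $\sum_{k\ge0}\sigma_k^2$.

For sequences indexed by $k\ge0$, let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $\ell^2$ norm and inner product. Matrices act termwise. Let $Q_s$ be the orthogonal projection that averages a sequence over each block $[is,(i+1)s)$.

Fix integers $N\ge2$ and $s\ge1$ with $N^2s\le T$. Call the blocks of length $s$ *short* and those of length $N^2s$ *long*. Decompose $d$ orthogonally into
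$$d^{\rm hi}=d-Q_sd,\qquad d^{\rm mid}=Q_sd-Q_{N^2s}d,\qquad d^{\rm lo}=Q_{N^2s}d,$$
and put $\xi^2=\|d^{\rm mid}\|^2+E/N$. At the intermediate scale $\tau=Ns$, define
$$(Sx)_k=\frac1\tau\sum_{u=0}^{\tau-1}x_{k+u},\qquad \tilde d=d-Sd .$$
The operator $S$ has norm at most one. We estimate $\langle Md,\tilde d\rangle$ from both sides.

**Step 1: an upper bound from convexity.** We claim that
$$\langle Md,\tilde d\rangle\le\tfrac{L_0}2\|\tilde d\|^2+CE/N . \tag{8}$$
The $k$th term on the left is $-\langle g_k,d_k\rangle+\langle g_k,(Sd)_k\rangle$. By (5) and Young's inequality,
$$-\langle g_k,d_k\rangle\le V_k-V_{k+1}+\tfrac{L_0}2|\tilde d_k|^2+\langle\Delta_k,(Sd)_k\rangle .$$
Since $(Sd)_k=(y_{k+\tau}-y_k)/\tau$, convexity gives $\langle g_k,(Sd)_k\rangle\le(V_{k+\tau}-V_k)/\tau$.

Sum over $k$. The values of $V$ telescope to $V_0-\tau^{-1}\sum_{u<\tau}V_u$, which is at most $\chi\tau E/T$ by (4) and (7). Summation by parts, with the same two bounds, gives
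$$\sum_k\langle\Delta_k,(Sd)_k\rangle=-\langle g_0,(Sd)_0\rangle+\frac1\tau\sum_k\langle g_{k+1},d_k-d_{k+\tau}\rangle\le\frac{\chi E}T+\frac{2\chi E}\tau .$$
Both $\tau/T$ and $1/\tau$ are at most $1/N$, so (8) follows.

**Step 2: rows that switch repeatedly have small mean velocity.** For a row $j$ and a long block $\mathcal I$, let $J_{j,\mathcal I}$ be the smallest interval containing the switching times of $j$ in $\mathcal I$. It may be empty. Let $\bar v_{j,\mathcal I}$ be the mean of $v_{j,k}$ over $\mathcal I$. We claim that
$$\sum_{j,\mathcal I}(\#J_{j,\mathcal I})\,\bar v_{j,\mathcal I}^2\le C\xi^2 . \tag{9}$$
Drop the indices, and write $\|\cdot\|_{\mathcal I}$ for the $\ell^2$ norm on $\mathcal I$. If $\#J\le\tau$, then $(\#J)\bar v^2\le\|v\|_{\mathcal I}^2/N$.

Suppose that $\#J>\tau$. The sum of $v$ over $J$ telescopes, so (6) gives $|\sum_Jv|\le2\|v\|_{\mathcal I}$. The interval $J$ consists of whole short blocks and at most $2s$ other indices, so $|\sum_J(v-Q_sv)|\le\sqrt{2s}\,\|v\|_{\mathcal I}$. Therefore
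$$(\#J)|\bar v|\le\sqrt{\#J}\;\|Q_sv-\bar v\|_{\mathcal I}+4\sqrt s\,\|v\|_{\mathcal I}.$$
In both cases, $(\#J)\bar v^2\le2\|Q_sv-\bar v\|_{\mathcal I}^2+32\|v\|_{\mathcal I}^2/N$. The sum of the right side over $j$ and $\mathcal I$ is $2\|Wd^{\rm mid}\|^2+32\|Wd\|^2/N$. This proves (9).

**Step 3: a lower bound.** We need two properties of $S$.

First, a window of length $\tau$ consists of whole short blocks and at most $s$ other indices. Since $d^{\rm hi}$ sums to zero on short blocks, Cauchy–Schwarz gives $|(Sd^{\rm hi})_k|^2\le s\tau^{-2}\sum_{u<\tau}|d^{\rm hi}_{k+u}|^2$. Hence $\|Sd^{\rm hi}\|^2\le E/N$.

Second, suppose that on each long block $\mathcal I$, a scalar sequence $x$ changes value at most once and is bounded in absolute value by $m_{\mathcal I}$. Then $x-Sx$ and $x-S^*x$ vanish except within distance $\tau$ of a change or a block boundary. Hence
$$\|x-Sx\|^2+\|x-S^*x\|^2\le C\tau\sum_{\mathcal I} m_{\mathcal I}^2 . \tag{10}$$

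Apply (10) to each coordinate of $d^{\rm lo}$. Together with the first property, this shows that
$$\tilde d=d^{\rm hi}+e',\qquad\|e'\|\le C\xi .$$

Define $\hat P$ from $P$ by freezing the $j$th diagonal entry on each $J_{j,\mathcal I}$ at its value at the left endpoint. Each entry of $\hat P$ changes at most once within a long block. Write
$$Md=Md^{\rm hi}+e+u,\qquad e=Md^{\rm mid}+W^\top(P-\hat P)Wd^{\rm lo},\qquad u=M_*d^{\rm lo}+W^\top\hat PWd^{\rm lo}.$$
By (9), $\|e\|\le C\xi$. Applying (10) to the coordinates of $d^{\rm lo}$ and $\hat PWd^{\rm lo}$ gives $\|u-S^*u\|^2\le CE/N$. Since $M_k\succeq I$,
$$\langle Md,\tilde d\rangle=\langle Md^{\rm hi}+e,\ d^{\rm hi}+e'\rangle+\langle u-S^*u,d\rangle\ge\|d^{\rm hi}\|^2-C\xi\|d^{\rm hi}\|-C\xi^2-\frac{CE}{\sqrt N}.$$
Combine this with (8). Because $L_0<2$, Young's inequality absorbs the terms containing $d^{\rm hi}$ and leaves
$$\|d^{\rm hi}\|^2\le C_0\bigl(\|d^{\rm mid}\|^2+E/\sqrt N\bigr), \tag{11}$$
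where $C_0$ does not depend on $N$, $s$, or $T$.

**Step 4: iteration over scales.** Take $m=\lfloor(\frac12\log_2T)^{1/2}\rfloor$ and $N=2^m$, so that $N^{2m}\le T$. Let $H_i=\|d-Q_{N^{2i}}d\|^2$. For $s=N^{2i}$, orthogonality gives $\|d^{\rm mid}\|^2=H_{i+1}-H_i$. With $\vartheta=C_0/(1+C_0)<1$, inequality (11) becomes
$$H_i\le\vartheta\,(H_{i+1}+E/\sqrt N)\qquad(1\le i<m).$$
Since $H_m\le E$, we obtain $H_1\le\vartheta^{m-1}E+C_0E/\sqrt N$.

Finally take $s=1$, so that $d^{\rm hi}=0$ and $\|d^{\rm mid}\|^2=H_1$. Every switch lies in some $J_{j,\mathcal I}$. By (9),
$$\sum_k\sigma_k^2\le2\|Wd^{\rm mid}\|^2+2\sum_{j,\mathcal I}(\#J_{j,\mathcal I})\bar v_{j,\mathcal I}^2\le C(H_1+E/N)\le C(\vartheta^m+2^{-m/2})E .$$
This proves the lemma. ∎

### B.2 Proof of Theorem 1

Let $\Psi(y)=\frac12y^\top M_*y+\frac12|(Wy-\theta)_+|^2$, and consider the Bregman divergence
$$D_k=\Psi(0)-\Psi(y_k)+\langle\nabla\Psi(y_k),y_k\rangle .$$
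It satisfies $\frac12|y_k|^2\le D_k\le C|y_k|^2$. We have
$$\nabla\Psi(y_{k+1})-\nabla\Psi(y_k)=-g_k+W^\top\lambda_k,\qquad\lambda_k=(w_{k+1})_+-(w_k)_+-P_kv_k .$$
The $j$th entry of $\lambda_k$ is $|w_{j,k+1}|$ if row $j$ switches at $k$, and zero otherwise. Thus $|\lambda_k|\le\sigma_k$ by (6). Convexity of $\Psi$ and (N1) give
$$D_{k+1}-D_k\le\langle\nabla\Psi(y_{k+1})-\nabla\Psi(y_k),y_{k+1}\rangle\le-V_k+\chi|d_k|^2+C\sigma_k|y_{k+1}| .$$

Put $U_T=\max_{k\le T}|y_k|^2+\sum_{k<T}V_k$. Summing and using (4) yields $U_T\le C|y_0|^2+C\sqrt{U_T}\sum_{k<T}\sigma_k$. Hence
$$\sqrt{U_T}\le C|y_0|+C\sum_{k<T}\sigma_k .$$
Apply Lemma 6 to the trajectory started at $y_T$. Since $V_k$ is nonincreasing, $TV_T\le U_T$, and Cauchy–Schwarz gives
$$\sum_{2T\le k<4T}\sigma_k\le Ce^{-c\sqrt{\log T}}\sqrt{TV_T}\le Ce^{-c\sqrt{\log T}}\sqrt{U_T}.$$
Also $\sigma_0+\sigma_1\le C|y_0|$. The numbers $X_i=\sqrt{U_{2^i}}$ therefore satisfy
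$$X_m\le C|y_0|+C\sum_{i=0}^{m-2}e^{-c\sqrt i}X_i .$$
The coefficients are summable, so the discrete Grönwall inequality gives $\sup_mX_m\le C|y_0|$. This bounds both $|y_k|^2$ and $kV_k$ by $C|y_0|^2$. Returning to the original coordinates proves the theorem. ∎

### B.3 Proof of Proposition 2

Put $\sigma=G/\sqrt{\chi+1}$ and $\alpha=\sqrt\chi\,\sigma$. Then $\alpha^2+\sigma^2=G^2$ and $\alpha\sigma/(2(\sigma^2+\varepsilon))=\Lambda$. Define
$$\beta=\frac{2\sqrt2\,\delta}{\alpha},\qquad Y_i=\frac{\Lambda\beta}{\Lambda-1}(1+\Lambda^i),$$
so that $Y_i>\beta$ and $Y_{i+1}=\Lambda(Y_i-\beta)$. On variables $z_0,\dots,z_K$, impose for each level $0\le i<K$ the two screened rows
$$\frac{\alpha z_i-\sigma z_{i+1}}{\sqrt2}\le2\delta,\qquad\frac{\alpha z_i+\sigma z_{i+1}}{\sqrt2}\le\frac{\alpha Y_i}{\sqrt2}.$$
Level $i$ contributes $\alpha^2e_ie_i^\top+\sigma^2e_{i+1}e_{i+1}^\top$ to $A^\top A$, so $\|A\|\le G$. The point $f=0$ is feasible.

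Let $r',r''\ge0$ be the residual vectors of the two families of rows. Then
$$\sqrt2\,|A^\top r|\ge\alpha|r'+r''|-\sigma|r'-r''|\ge(\alpha-\sigma)|r| .$$
The PL inequality thus holds with $\mu=(\alpha-\sigma)^2/2$, which is at least $G^2/4$ for $\chi\ge18$.

Start at $Y_0e_0$, so that $t=Y_0\le C(\chi)R$. Suppose that after $i$ steps, $z_i=Y_i$ and all later coordinates vanish. At level $i$, the first row is violated and the second is active, so both are retained. All later rows have slack at least $2\delta$ and are dropped. Coordinate $i+1$ is therefore decoupled in (1), and its new value is
$$\frac{\sigma}{\sqrt2}\cdot\frac{\alpha Y_i/\sqrt2-2\delta}{\sigma^2+\varepsilon}=\Lambda(Y_i-\beta)=Y_{i+1}.$$
Later coordinates stay zero. By induction, the error after $K$ steps is at least $Y_K\ge\frac12\Lambda^KY_0$. ∎

## Appendix C. Proof of Theorem 3

We first describe a reference path, then construct rows that drive a sample along it under a prescribed sequence of metrics. A companion then produces exactly that sequence. In this appendix, constants depend only on $\varepsilon$, $G$, and $\rho'$. The construction has $p$ phases, and $o(1)$ refers to $p\to\infty$, uniformly in all indices.

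### C.1 A reference path

Choose $\eta\in(0,G^2)$ so small that
$$\chi'=\frac{\varepsilon+G^2}{\varepsilon+\eta},\qquad\beta=\frac{\sqrt{\chi'}-1}{\sqrt{\chi'}+1}$$
satisfy $\beta^2>\rho'$. For $q\in(0,1)$ close to $1$, put
$$\xi=q^{-\beta},\qquad\alpha_+=\chi'(1-\xi q),\qquad\alpha_-=\frac\xi q-1,\qquad\lambda=\xi q\,\frac{\alpha_+-\alpha_-}{\alpha_+-q^2\alpha_-}.$$
As $q\uparrow1$, we have $\alpha_+/\alpha_-\to(1+\beta)/(1-\beta)$, and hence
$$\frac{\log(\xi/\lambda)}{\log(1/q)}\to1+\frac{1-\beta}{\beta}=\frac1\beta .$$
We may therefore fix $q$ such that
$$\alpha_+>\alpha_-,\qquad\rho'':=\frac{\log\xi}{\log(\xi/\lambda)}>\rho' .$$
Note that $0<\lambda/\xi<q$.

Index the coordinates of $\mathbb R^{p+1}$ by $l=0,\dots,p$. For $0\le j\le p$, define
$$\bar z^j_l=w_l\,\xi^jq^{|l-j|},\qquad w_0=w_p=(1-q^2)^{-1/2},\qquad w_l=1\text{ otherwise}.$$
For $0\le j<p$, define three diagonal matrices by the following entries.

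| Matrix | $l\le j$ | $l>j$ |
|---|---|---|
| $D_j$ | $\chi'$ | $1$ |
| $\Pi_j$ | $\xi q$ | $\xi/q$ |
| $E_j=D_j(I-\Pi_j)$ | $\alpha_+$ | $-\alpha_-$ |

Thus $\bar z^{j+1}=\Pi_j\bar z^j$. Let $\bar u_j=\bar\nu_jE_j\bar z^j$ with $\bar\nu_j=\bar\nu_0(\lambda/\xi^2)^j$. Since $|\bar u_j|\le C\bar\nu_0(\lambda/\xi)^j$, we can fix a constant $\bar\nu_0>0$ such that $|\bar u_j|\le1/4$ for all $j$. Put
$$h_j=\bar\nu_0\,\frac{\alpha_+-q^2\alpha_-}{1-q^2}\,\lambda^j,\qquad\pi_\pm=\frac{\alpha_\pm(1-q^2)}{\alpha_+-q^2\alpha_-}\in(0,1).$$
Then $1-\pi_-=\lambda/(\xi q)$ and $1-\pi_+=q\lambda/\xi$.

The weights $w_0,w_p$ account for two geometric tails, so the following sums can be computed over $l\in\mathbb Z$. With $m=j-i$,
$$\sum_{l\le i}w_l^2q^{|l-i|+|l-j|}=q^{|m|}\Bigl(\frac1{1-q^2}+(-m)_+\Bigr),\qquad\sum_{l>i}w_l^2q^{|l-i|+|l-j|}=q^{|m|}\Bigl(\frac{q^2}{1-q^2}+m_+\Bigr).$$
Consequently $\langle\bar u_i,\bar z^j\rangle=h_j\phi(j-i)$, where for integers $m\ge0$,
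$$\phi(m)=\frac{1-m\pi_-}{(1-\pi_-)^m},\qquad\phi(-m)=(1-\pi_+)^m(1+m\pi_+).$$
We have $\phi(0)=\phi(1)=1$. Bernoulli's inequality gives $\phi<1$ at every other integer. Since $\phi(m)\to-\infty$ and $\phi(-m)\to0$ as $m\to\infty$, in fact $\phi\le1-c$ outside $\{0,1\}$.

The same sums show that $\sum_l|\bar u_{i,l}|\bar z^j_l\le Ch_j(1+|\phi(j-i)|)$. Hence, if $u$ and $z$ agree entrywise with $\bar u_i$ and $\bar z^j$ up to factors in $[e^{-\gamma},e^{\gamma}]$, where $\gamma\le1$, then
$$\langle u,z\rangle=h_j\bigl[\phi(j-i)+O(\gamma)\,(1+|\phi(j-i)|)\bigr]. \tag{12}$$
Write $\approx$ for entrywise agreement up to factors $1+o(1)$. By (12), for large $p$,
$$u\approx\bar u_i,\quad z\approx\bar z^j,\quad j-i\notin\{0,1\}\quad\Longrightarrow\quad\langle u,z\rangle\le(1-c)h_j . \tag{13}$$

### C.2 Rows that drive a sample along the path

Put $N=p^3$, $\omega=p^{-5}$, and $\theta=2/(N+2)$. Given vectors $u_0,\dots,u_{p-1}$ and times $0=T_0<\dots<T_p$, start at $(z_0,\tau_0)=(\bar z^0,h_0)$. During *phase $j$*, that is, for $T_j\le k<T_{j+1}$, iterate
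$$\begin{aligned}F_{i,k}&=N(\langle u_i,z_k\rangle-\tau_k)_+,\\ z_{k+1}&=z_k-\omega D_j^{-1}\sum_iF_{i,k}u_i,\\ \tau_{k+1}&=\tau_k-\omega(\tau_k)_++\omega\sum_iF_{i,k}.\end{aligned} \tag{14}$$
The extra variable $\tau$ will track $\max_i\langle u_i,z\rangle$, so that only nearly maximal rows act on $z$.

**Lemma 7.** *For large $p$, the vectors and times can be chosen so that*

1. *$u_j\approx\bar u_j$ for $j<p$, and $z_{T_j}\approx\bar z^j$ for $j\le p$;*
2. *$T_{j+1}-T_j\asymp\omega^{-1}(\xi/\lambda)^{2j}$;*
3. *$\tau_k\asymp h_j$ and $c\bar z^j\le z_k\le C\bar z^j$ for $T_j\le k\le T_{j+1}$.*

*Proof.* We first run phase $j$ with only the terms $i\in\{j-1,j\}$ in (14), omitting $j-1$ when $j=0$. Step 4 verifies that all other terms vanish.

Write $z^j=z_{T_j}$. At time $T_j$, define $u_j=\nu_jE_jz^j$. Here $\nu_0=\bar\nu_0$, and for $j\ge1$ we choose $\nu_j$ so that
$$\langle u_j,z^j\rangle=(1-\theta)\langle u_{j-1},z^j\rangle . \tag{15}$$
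During phase $j$, let $s_k$ and $s'_k$ be $\omega\nu_j$ times the sums of $F_{j,k'}$ and $F_{j-1,k'}$, respectively, over $T_j\le k'<k$. Then
$$z_k=(1-s_k)z^j+s_k\Pi_jz^j-s'_k\,\nu_j^{-1}D_j^{-1}u_{j-1}. \tag{16}$$
Let $T_{j+1}$ be the first $k$ with $s_k\ge1$.

We prove by induction on $j$ that
$$\max_l\Bigl|\log\frac{z^j_l}{\bar z^j_l}\Bigr|\le C_1j\theta,\qquad\Bigl|\log\frac{\nu_j}{\bar\nu_j}\Bigr|\le C_2j^2\theta . \tag{17}$$
For any fixed $C_1,C_2$, both bounds are $o(1)$. Steps 1 and 2 use only this fact, so their constants do not depend on $C_1,C_2$ once $p$ is large. In particular, $|u_i|\le1/2$ for all rows defined so far.

**Step 1: $\tau$ tracks the maximum.** Let $m_k$ be the maximum of $\langle u_i,z_k\rangle$ over the current rows. The conditions
$$\tau_k>0,\qquad(1-\theta)m_k\le\tau_k\le m_k \tag{18}$$
hold initially, and we show that each step preserves them. With $\gamma=m_k-\tau_k$, the last two inequalities say that $0\le N\gamma\le2\tau_k$. The sum $F=\sum_iF_{i,k}$ lies in $[N\gamma,2N\gamma]$, and the maximum changes by at most $\omega F/4$ in one step. Thus $\tau_{k+1}\ge(1-\omega)\tau_k>0$, and the new gap $\gamma^+$ satisfies
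$$0\le(1-\tfrac52\omega N)\gamma\le\gamma^+\le(1-\tfrac34\omega N)\gamma+\omega\tau_k .$$
For $N\ge4$, this gives $N\gamma^+\le2(1-\omega N/4)\tau_k\le2\tau_{k+1}$, as required.

**Step 2: the previous row stops acting quickly.** The entries of $\nu_j^{-1}D_j^{-1}u_{j-1}$ are bounded in absolute value by those of $Cz^j$. As long as $s_k,s_k'\le1$, equation (16) therefore gives $m_k\le Ch_j$. By (18), one step increases $s_k+s'_k$ by at most
$$4\omega\nu_j\tau_k\le C\omega(\lambda/\xi)^{2j}\le\theta . \tag{19}$$

For $j\ge1$, consider $\Gamma=\langle u_j-u_{j-1},z_k\rangle$ as an affine function of $(s_k,s_k')$. By (15), its initial value is at least $-C\theta h_j$. By (12), its slope in $s_k$ is
$$h_{j+1}(1-\phi(2))+o(h_j)\ge ch_j .$$
Its slope in $s'_k$ exceeds its slope in $s_k$ by $\nu_j^{-1}\langle u_j-u_{j-1},D_j^{-1}(u_j-u_{j-1})\rangle\ge0$.

By (18), $F_{j-1,k}>0$ requires $\Gamma<\theta m_k$, and hence $s_k+s'_k\le C\theta$. Together with (19), induction on $k$ gives the following throughout the phase:
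$$s_k\le1+\theta,\qquad s'_k\le C\theta,\qquad s'_k\text{ is constant once }s_k>C\theta . \tag{20}$$
Put $\hat s=\min\{s_k,1\}$. Then $z_k$ agrees entrywise with $(1-\hat s)z^j+\hat s\,\Pi_jz^j$ up to factors $1+O(\theta)$. By (12),
$$\langle u_j,z_k\rangle=(1+o(1))\bigl((1-\hat s)h_j+\hat s\,h_{j+1}\bigr). \tag{21}$$
With (18), this proves item 3.

**Step 3: duration and the next phase.** Summing the recursion for $\tau$ gives
$$\omega\sum_{T_j\le k'<k}\tau_{k'}=\frac{s_k+s'_k}{\nu_j}+\tau_{T_j}-\tau_k .$$
Since $\tau_{k'}\asymp h_j$ and $\nu_jh_j\asymp(\lambda/\xi)^{2j}$, the phase ends within $C\omega^{-1}(\xi/\lambda)^{2j}$ steps. The matching lower bound follows from (19). This proves item 2.

At the end of the phase, $z^{j+1}$ agrees entrywise with $\Pi_jz^j$ up to factors $1+O(\theta)$. This gives the first bound in (17) for a suitable $C_1$. If $j+1<p$, then (12), (15), and $\phi(0)=\phi(1)=1$ give
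$$\frac{\nu_{j+1}}{\nu_j}=(1-\theta)\frac{\langle E_jz^j,z^{j+1}\rangle}{\langle E_{j+1}z^{j+1},z^{j+1}\rangle}=\frac\lambda{\xi^2}\,e^{O((j+1)\theta)} .$$
The implied constant depends on $C_1$ but not on $C_2$, so the second bound holds for a suitable $C_2$.

At time $T_{j+1}$, row $j$ attains the maximum both before and after the current rows change. This follows from $\Gamma>0$ and (15). Thus (18) carries over to the next phase. The induction is complete, and item 1 follows.

**Step 4: the omitted terms vanish.** By (18), it suffices to show that
$$\langle u_i,z_k\rangle\le(1-\theta)\langle u_j,z_k\rangle$$
during phase $j$ for all $i\notin\{j-1,j\}$.

If also $i\ne j+1$, neither $j-i$ nor $j+1-i$ lies in $\{0,1\}$. By Step 2, $z_k=(1-\hat s)z'+\hat sz''$ with $z'\approx\bar z^j$ and $z''\approx\bar z^{j+1}$. The claim follows from (13) and (21).

For $i=j+1$, let $\Gamma'(z)=\langle(1-\theta)u_j-u_{j+1},z\rangle$. By (12), $\Gamma'(z)\ge ch_j$ whenever $z\approx\bar z^j$, whereas $\Gamma'(\Pi_jz^j)=o(h_j)$. Hence $\Gamma'(z_k)>0$ while $s_k\le C\theta$, and $\Gamma'$ has negative slope in $s_k$. Once $s_k>C\theta$, only $s_k$ changes, by (20). From then on, $\Gamma'(z_k)$ is nonincreasing and ends at $\Gamma'(z^{j+1})$, which is zero by (15). So $\Gamma'(z_k)\ge0$ throughout the phase. ∎

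### C.3 The polyhedron and the companion

The variables are $y=(z,\tau,\zeta)\in\mathbb R^n$, with $n=p+3$. We write $z[l]$ for the $l$th coordinate of $z$ and put $\mathbf 1'=\sum_{l<p}e_l$. By Lemma 7 and $\lambda/\xi<q$,
$$\langle u_j,e_p\rangle\le-c(\lambda/\xi)^jq^{p-j}\le-c(\lambda/\xi)^p .$$
Let $\iota=\min_j|\langle u_j,e_p\rangle|/(2p+2)$. Then $\iota\ge c(\lambda/\xi)^p/p$ and $p\iota\le1/4$. Since $|u_j|\le1/2$,
$$z[p]=1,\quad\max_{l<p}|z[l]|\le2\iota\quad\Longrightarrow\quad\langle u_j,z\rangle\le-2\iota\ \text{ for all }j . \tag{22}$$

Put $c_0=\sqrt{(\varepsilon+\eta)\omega}$ and $G'=\sqrt{G^2-\eta}$. Let $0<\sigma<\min\{\iota,\delta/G'\}$. We will impose one further upper bound on $\sigma$ below. The system has four groups of rows.

- **Driving rows:** $c_0\tau\le0$, and $c_0\sqrt N(\langle u_j,z\rangle-\tau)\le0$ for $j<p$.
- **Clock row:** $c_0(\zeta+\sigma\langle\mathbf 1',z\rangle)\le c_0$.
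- **Padding rows:** $A_1y\le b_*\mathbf 1$, with $b_*>0$ large.
- **Screened rows:** $-G'z[l]\le b_l$ for $l<p$, with $b_l$ chosen below.

The first three groups form $\mathcal S_{\rm always}$. Let $A_0$ be the matrix of the driving and clock rows. Its squared Frobenius norm is $O(\omega pN)=O(1/p)$, so $\|A_0\|^2\le\eta/2$ for large $p$. Set
$$A_1=U(\eta I-A_0^\top A_0)^{1/2},$$
where $U$ is an orthogonal matrix chosen in Section C.4. The unscreened rows then have Gram matrix $\eta I$, and $\|A\|\le G$. If exactly the screened rows $0,\dots,j$ are retained, then
$$M_k=(\varepsilon+\eta)\operatorname{diag}(D_j,1,1). \tag{23}$$

We now prescribe (23) in phase $j$, and use $j=p-1$ for all $k\ge T_p$. We compute both trajectories under this prescription, and then check that union screening produces it.

**The second sample.** Start at $y_{2,0}=(e_p-\iota\mathbf 1',\,-\iota,\,2)$ and let only the clock row act. The quantity $\varrho=\zeta+\sigma\langle\mathbf 1',z\rangle-1$ starts in $(0,1]$. Each step decreases $\zeta$ by $\omega\varrho$, and decreases $z[l]$ by $\omega\sigma\varrho/(D_j)_{ll}$ for each $l<p$. Thus $0<\varrho_{k+1}\le(1-\omega)\varrho_k$.

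It follows that each $z[l]$ with $l<p$ decreases strictly at every step, by at most $\sigma$ in total. The coordinates $z[p]$ and $\tau$ do not move, and $|y_{2,k}|\le3$. By (22), the driving rows remain satisfied.

Let $\hat z_l<0$ be the value of $z[l]$ for this sample at time $T_l$, and set
$$b_l=\delta-G'\hat z_l>\delta .$$
The slack of screened row $l$ is then $\delta+G'(z[l]-\hat z_l)$. For the second sample, this slack is always positive because $G'\sigma<\delta$. It is at most $\delta$ exactly when $k\ge T_l$. All right-hand sides of the system are nonnegative, so $f=0$ is feasible.

**The first sample.** Start at $y_{1,0}=(\bar z^0,h_0,0)$. As long as only driving rows are violated, (1) with (23) is precisely (14). By Lemma 7, this trajectory has $z>0$ and norm at most $C\xi^p$ up to time $T_p$. It therefore neither selects nor violates a screened row up to that time.

From time $T_p$ on, all rows are retained, so (3) keeps the norm below $C\sqrt\chi\,\xi^p$. These bounds do not involve $\sigma$ or $b_*$. Choose $\sigma$ small enough and $b_*$ large enough that the first sample, whose coordinate $\zeta$ then stays zero, never violates the clock row, and that neither sample violates a padding row.

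The two samples thus follow the stated trajectories. At time $k$, their union selects exactly the screened rows $l$ with $T_l\le k$. By induction on $k$, union screening produces the prescribed matrices.

For $k\ge T_p$, the first sample can violate only driving and screened rows. All of these have a nonpositive coefficient on $z[p]$, and $M_k$ is diagonal. Hence $z[p]$ never decreases, and
$$|y_{1,k}|\ge c\,\xi^p\qquad(k\ge T_p). \tag{24}$$
Items 2 and 3 of Lemma 7 also give
$$T_pV(y_{1,T_p})\ge\tfrac12T_p\,c_0^2\,\tau_{T_p}^2\ge c\,\xi^{2p}. \tag{25}$$

### C.4 The condition number and the choice of $p$

Let $v=(e_p+\iota\mathbf 1',\,-\iota,\,-1)$, so that $1\le|v|\le2$. Choose $U$ so that $A_1v$ is a negative multiple of $\mathbf 1$. Its entries are then at most $-\sqrt{\eta/(2n)}$. The other entries of $Av$ are at most $-c_0\iota$ for the driving rows, by (22), at most $-c_0/2$ for the clock row, and equal to $-G'\iota$ for the screened rows. Thus $Av\le-c\sqrt\omega\,\iota\,\mathbf 1$.

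At every point the residual $r$ is nonnegative, so
$$2|\nabla V|=2|A^\top r|\ge-\langle r,Av\rangle\ge c\sqrt\omega\,\iota\,|r| .$$
The PL inequality therefore holds globally with $\mu=c\,\omega\iota^2$. Together with Lemma 7, this gives
$$\max\{T_p,\kappa\}\le Cp^7(\xi/\lambda)^{2p}.$$

Take the largest $p$ for which the right side is at most $K$. Then $p=O(\log K)$ and $\xi^{2p}\ge K^{\rho''-o(1)}$. Both starting points have norm at most a constant $t_0$. Since $\rho''>\rho'$, inequalities (24) and (25) prove the theorem for $t=t_0$ and all large $K$.

The construction works for any positive margin, and the required size of $K$ does not depend on that margin. For general $t$, carry it out with margin $\delta t_0/t$. Then multiply the starting points, right-hand sides, and margin by $t/t_0$. This scales both trajectories by $t/t_0$ and leaves $A$, $\kappa$, and the selections unchanged. ∎

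## Appendix D. Proof of Theorem 4

Assume (N1) and (N2). Put $\nu=\chi^{-1/2}$, so that $\rho=(1-\nu)^2/(1+\nu)^2$, and let $X_k=d_k+\nu g_k$. Every eigenvalue $\beta$ of $M_k^{-1}$ lies in $[\nu^2,1]$ and hence satisfies $(\beta-\nu)^2\le(1-\nu)^2\beta$. Therefore
$$\langle g_k,d_k\rangle\le-\frac{|X_k|^2}{(1-\nu)^2}. \tag{26}$$

Both inequalities in (5) remain true with $2$ in place of $L_0$. Add the nonnegative quantity $\frac\nu{1-\nu}(\langle\Delta_k,d_k\rangle-\frac12|\Delta_k|^2)$ to the right side of the first one, and substitute $d_k=X_k-\nu g_k$ in the terms containing $\Delta_k$. With
$$\hat V_k=V_k+\frac{\nu}{2(1-\nu)}|g_k|^2,$$
the result is
$$\hat V_{k+1}-\hat V_k\le\langle g_k,d_k\rangle+\frac{\langle\Delta_k,X_k\rangle}{1-\nu}-\frac{|\Delta_k|^2}4 .$$
For any vector $z$, Young's inequality gives
$$\frac{\langle\Delta_k,X_k-z\rangle}{1-\nu}-\frac{|\Delta_k|^2}4\le\frac{|X_k-z|^2}{(1-\nu)^2}.$$
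Combining these two inequalities with (26), we obtain
$$\hat V_{k+1}-\hat V_k\le\frac{|z|^2-2\langle X_k,z\rangle}{(1-\nu)^2}+\frac{\langle\Delta_k,z\rangle}{1-\nu}.$$

Take $z=\rho y_k/(k+1)$ and put $F_k=(1+\nu)^2\hat V_k$. Then
$$(k+1)(F_{k+1}-F_k)\le\frac{\rho|y_k|^2}{k+1}-2\langle X_k,y_k\rangle+(1-\nu)\langle\Delta_k,y_k\rangle . \tag{27}$$
By (N1),
$$|y_{k+1}|^2-|y_k|^2\le2\langle X_k,y_k\rangle-4\nu V_k+|d_k|^2 . \tag{28}$$
Moreover,
$$\langle\Delta_k,y_k\rangle=\langle g_{k+1},y_{k+1}\rangle-\langle g_k,y_k\rangle-\langle g_{k+1},d_k\rangle,\qquad|g_{k+1}|\le(\chi+2)|d_k| .$$

Define the potential
$$\mathcal E_k=|y_k|^2+kF_k-(1-\nu)\langle g_k,y_k\rangle .$$
Add (27) and (28), and use $(1+\nu)^2-4\nu=\rho(1+\nu)^2$ and $|g_k|\le\chi|d_k|$. For $k\ge1$, this gives
$$\mathcal E_{k+1}-\mathcal E_k\le\frac\rho k\bigl(|y_k|^2+kF_k\bigr)+C|d_k|^2 .$$
Since $F_k\ge c|g_k|^2$, we have $|\langle g_k,y_k\rangle|\le Ck^{-1/2}(|y_k|^2+kF_k)$. There is thus a constant $k_1$ such that, for $k\ge k_1$,
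$$|y_k|^2+kF_k\le(1+Ck^{-1/2})\,\mathcal E_k,\qquad\mathcal E_{k+1}\le\Bigl(1+\frac\rho k+\frac C{k^{3/2}}\Bigr)\mathcal E_k+C|d_k|^2 .$$
By (4), $\sum_k|d_k|^2\le C|y_0|^2$, and $|y_k|^2+kF_k\le C|y_0|^2$ for $k\le k_1$. Iterating the recursion yields
$$|y_k|^2+kV_k\le Ck^\rho|y_0|^2\qquad(k\ge1). \tag{29}$$

It remains to treat the error when $K>k_2:=\lceil\kappa\rceil$. In the normalized coordinates, the PL inequality reads $|g_k|^2\ge cV_k/\kappa$. We use it only for $k<K$. In case (b), these iterates lie in the ball of Appendix A by induction, and there the modified energy and its gradient agree with the original ones. If $g_k\ne0$, then (4) gives
$$|d_k|\le C\,\frac{V_k-V_{k+1}}{|g_k|}\le C\sqrt\kappa\,\bigl(\sqrt{V_k}-\sqrt{V_{k+1}}\bigr),$$
and if $g_k=0$, then $d_k=0$. Summing from $k_2$ to $K-1$ and using (29), we get
$$|y_K|\le|y_{k_2}|+C\sqrt{k_2V_{k_2}}\le C\kappa^{\rho/2}|y_0| .$$
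Together with (29), and after returning to the original coordinates, this proves the theorem. ∎
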